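# A Contention Lower Bound for History-Independent Concurrent Hash Tables

Claude

*Autonomous unpublished manuscript*

## Abstract

A concurrent dictionary is *state-quiescent history independent* if, whenever no update is pending, its memory is determined by the set it stores. Attiya, Bender, Farach-Colton, Oshman and Schiller built such a hash table with expected amortized step complexity $O(c)$, where $c$ bounds the number of operations that access the same key.

We prove a matching $\Omega(c)$ lower bound. It applies to dictionaries that store up to $n$ keys from a universe of size $u$ in $m=\Theta(n)$ cells of $O(\log u)$ bits, work for any number of processes, and are deterministic once a finite random seed is fixed. We need $u$ to be at least $m^3$ and at least a fixed power of $\min\{c,m\}$. The dictionary may encode keys arbitrarily, may block, and may combine LL/SC with any read-modify-write primitives. The hard workload repeatedly inserts, deletes and looks up $n$ keys chosen independently of the seed. Without history independence, the same workload takes $O(1)$ expected steps per operation.

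## 1 Introduction

A *history-independent* data structure is one whose memory tells an observer what it currently holds, and nothing about the operations that produced it [14, 16]. For sequential hash tables at constant load this guarantee has no asymptotic cost: operations can still run in constant expected time [6].

For concurrent objects, Attiya, Bender, Farach-Colton, Oshman and Schiller [2] proposed *state-quiescent history independence* (SQHI). It requires the memory to be canonical whenever no state-changing operation is pending, even if lookups are. The same authors later constructed a lock-free SQHI hash table from LL/SC, with two keys and two bits in each cell [3]. At load bounded away from 1, its expected amortized step complexity is $O(c)$, where $c$ bounds the number of operations on any one key. The operations are fixed before the hash function is drawn, and the schedule is worst-case.

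They also proved that certain SQHI tables cannot have wait-free lookups. That proof chooses keys after the hash function is fixed, uses sets that fill the table, and assumes that keys are stored verbatim. It does not bound the expected cost of a fixed workload.

**Our goal.** In the analysis of [3], the factor $c$ pays for restarts and failed attempts to help. One might hope to remove it with another layout, stronger primitives, or a constant factor more space. We ask:

> Can an SQHI dictionary with a linear number of $O(\log u)$-bit cells have expected amortized step complexity $o(c)$?

**Our results.** Under the following assumptions, the answer is no.

**Theorem 1.** *For every $\alpha\in(0,1]$ and integer $\beta\ge1$ there is a constant $C$ such that the following holds whenever*
$$m,c\ge C,\qquad \alpha m\le n\le m,\qquad u\ge m^3,\qquad u\ge\min\{c,m\}^C .$$
*Consider a linearizable SQHI dictionary of capacity $n$ over a universe of size $u$. Suppose it uses $m$ cells of at most $\beta\log u$ bits, accessed by read-modify-write primitives and LL/VL/SC. Suppose also that it works for any number of processes and is deterministic given a finite random seed.*

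*Then there are a batch of operations on $n$ keys, with at most $c$ operations per key, and a scheduler, both independent of the seed, for which the expected number of steps per operation is at least $c/C$.*

The theorem covers all large $c$ up to $m^{3/C}$ when $u=m^3$, and all large $c$ when $u\ge m^C$.

The batch consists of $\lfloor c/3\rfloor$ insertions, $\lfloor c/3\rfloor$ deletions and $\lfloor c/3\rfloor$ lookups of each of $n$ keys, and random keys suffice. The scheduler runs every update without interruption, so no progress condition is needed. It observes only when operations return and which cell each lookup will access next.

For $\alpha<1$ and $n=\lceil\alpha m\rceil$, the table of [3] spends $O(c)$ expected steps per operation on these batches, so the theorem is tight. One point about this comparison needs care. The analysis in [3] counts every insertion in the batch towards the load. It uses this count only to bound run lengths in the table that holds all inserted keys, and these depend only on the distinct keys. Our batches insert each key many times. Theorem 1 says nothing about batches with only $O(m)$ insertions counted with repetition.

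A folklore design shows that history independence is what causes the cost.

**Proposition 2.** *There is a linearizable dictionary of capacity $n$, not history independent, that uses $O(n)$ LL/SC cells of $O(\log u)$ bits and works for any number of processes. On every batch with at most $n$ distinct keys, it takes $O(1)$ expected steps per operation under any scheduler.*

We have not optimized $C$, which is very large. We leave open whether Theorem 1 extends to operations that flip private coins, or to tables that must be canonical only when no operation of any kind is pending.

## 2 Preliminaries

Logarithms are base 2, and $[m]=\{1,\dots,m\}$. The universe is $\mathcal U$, with $|\mathcal U|=u$.

**The asynchronous shared-memory model.** Processes communicate through $m$ cells. In each step, a process applies one primitive to one cell.

- A *read-modify-write* primitive returns a response and possibly writes a value, both as functions of the cell's current value. Reads, writes, compare-and-swap and fetch-and-add are examples.
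- LL reads a cell and gives the process a *link* to it. Any later write to the cell breaks the link, even if the value is unchanged.
- VL reports whether the process has an unbroken link. SC does the same, and writes a given value if it has one.

A process may hold any number of links.

A *dictionary of capacity $n$* supports lookups and *updates* (insertions and deletions). We require linearizability [11] as long as the set has at most $n$ keys, and termination in sequential executions. Processes may have identifiers, but infinitely many processes are available and $m$ does not depend on how many take part. This is the setting of [3], whose space is independent of the number of concurrent operations.

**History independence.** A seed, such as a hash function, is drawn from a finite set at initialization. Afterwards the implementation is deterministic. It is SQHI if, for every seed, each set $S$ has a canonical representation $\mathsf{can}(S)$ that the cells hold whenever the set is $S$ and no update is pending. As in [3], links and local variables are not part of the representation.

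So while no update is pending, a lookup cannot change the value of a cell. It can still rewrite the same value and thereby break links.

**Batches.** A *batch* is a finite collection of operations, each assigned to a different process. The scheduler decides when each operation is invoked and when it takes steps. The amortized cost is the total number of steps divided by the size of the batch.

**Footprints.** Suppose a process that has taken no earlier step runs an update without interruption from $\mathsf{can}(S)$. The set of cells it writes depends only on the process, the seed, $S$ and the update. There are finitely many functions from (seed, set, update) to subsets of $[m]$, so infinitely many processes share the same function. Every update below is run by a new process from this class.

Fix the seed. For $v\in S$, the *footprint* $\tau(S,v)\subseteq[m]$ is the set of cells written either when $v$ is deleted from $S$ or when $v$ is inserted into $S\setminus\{v\}$.

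To allow independent sampling of keys, we work with multisets and write $+$ for multiset union. A multiset is represented by its underlying set. Adding or removing a duplicate copy involves no operation, so we put $\tau(S,v)=\emptyset$ if $v$ occurs more than once in $S$.

## 3 Overview of the Lower Bound

The scheduler inserts $\Theta(n)$ keys, which we call the *hub*. Some hub keys are *targets*. They stay in the table, and $\Theta(c)$ lookups are invoked on each of them.

The scheduler then repeats a round of $O(n)$ updates, in which every pending lookup takes one step. The batch has enough updates for $\Theta(c)$ rounds. If the lookups of a constant fraction of the targets never return, they take $\Omega(nc^2)$ steps in total, as required.

To show that a lookup of $x$ cannot return, we follow [2, 3] and construct an indistinguishable execution in which $x$ is absent. This second execution may use any keys and any number of updates. The real execution is confined to the batch. There are three obstacles.

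**Links carry information.** A lookup can learn which cells were written between two of its steps, so the second execution must write exactly the same cells as the real one. It keeps a stand-in in place of $x$, and changes the stand-in to match each value that is read. The change goes unnoticed if the real updates already write every cell in the footprint of $x$.

This can fail. For example, a cell written only when the bucket of $x$ becomes empty or nonempty is never written while $x$ is present. Section 4.3 shows that such cells act as an $m$-bit membership filter. With constant probability, $x$ is a false positive of this filter.

**Values carry information.** For each cell, we need a moment at which its value does not give $x$ away, even together with the set of written cells. Section 4.4 shows that few keys have a cell that almost always gives them away. Otherwise several independently chosen keys would rely on the same cell. By history independence, different insertion orders lead to the same value in that cell, and this one value would encode too many keys.

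**Keys are scarce.** After one random sequence of updates, a constant number of troublesome cells remain for $x$. A fresh random sequence repairs any one of them with constant probability. However, independent sequences would together use more than $n$ keys. In Section 4.5 we use highly correlated sequences, and apply reverse hypercontractivity to show that they succeed simultaneously with constant probability.

## 4 Proof of the Lower Bound

Throughout, "constant" means depending only on $\alpha$ and $\beta$, and $C$ is a sufficiently large constant. We fix an arbitrary seed and set
$$q=3\beta+1,\qquad h=\Big\lfloor \frac{n}{5(q+2)}\Big\rfloor,\qquad g=qh,\qquad d=g+h,\qquad \kappa=\frac{10(q+2)}{\alpha}.$$
Then $h\le m\le\kappa h$.

### 4.1 Hubs, Routes and Plans

A *swap* removes one key from a multiset and then adds one. We call these two actions *moves*. Removing $v$ from $S$, or adding $v$ to obtain $S$, has footprint $\tau(S,v)$. The footprint of a swap is the union of the footprints of its two moves.

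A *hub* is a tuple $H=(a_1,\dots,a_d)\in\mathcal U^d$, which we also view as a multiset. Its *targets* are $a_{g+1},\dots,a_d$.

A *level* is an integer $\ell$ with $g-h\le\ell<g$. Note that $\ell\ge3h$. A *route* of level $\ell$ is a tuple $Y=(y_1,\dots,y_\ell,z_1,\dots,z_{2h})$ of $L=\ell+2h$ keys. By the choice of $h$,
$$d+4L\le n. \tag{1}$$
Starting from $H$, the route prescribes two passes of swaps.

1. For $j=\ell,\ell-1,\dots,1$, replace $a_j$ by $y_j$. The resulting multiset is the *midpoint* $\mathrm{mid}(H,Y)$.
2. For $j=1,\dots,2h$, replace $y_j$ by $z_j$.

Let $T(H,Y)$ be the union of the footprints of these swaps. To *traverse* the route is to perform its moves and then undo them in reverse order. A traversal writes exactly the cells of $T(H,Y)$, and it removes no target.

The next definitions concern the target $x=a_d$. They apply to any other target after exchanging it with $a_d$. Define the *signature* and the set of *missed* cells by
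$$\mathrm{sig}(H,Y)=T(H,Y)\cup\tau(H,x),\qquad M(H,Y)=\tau(H,x)\setminus T(H,Y).$$

**Definition 1.** An *alternative* for $(H,Y)$ is a pair $(H',Y')$ of the same level such that:

- $H'$ agrees with $H$ in its first $d-1$ entries;
- $\mathrm{sig}(H',Y')=\mathrm{sig}(H,Y)$, where the left side is defined using the last entry of $H'$; and
- $x$ occurs nowhere in $H'$ or $Y'$.

A cell $b$ is *revealing* if no alternative satisfies
$$\mathsf{can}(\mathrm{mid}(H',Y'))[b]=\mathsf{can}(\mathrm{mid}(H,Y))[b].$$
We write $V(H,Y)$ for the set of revealing cells.

**Definition 2.** A *plan* consists of a hub $H$, routes $Y_0,\dots,Y_r$ of a common level, and a map $\rho:[m]\to\{0,\dots,r\}$. Let $T^*=\bigcup_iT(H,Y_i)$. The target $x$ is *hidden* if:

- **(H1)** $\tau(H,x)\subseteq T^*$;
- **(H2)** every $(H,Y_i)$ has an alternative; and
- **(H3)** $b\notin V(H,Y_{\rho(b)})$ for every cell $b$.

### 4.2 Lookups of a Hidden Target Do Not Return

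A plan defines the following schedule. Insert the hub keys, invoke lookups on the targets, and then run *rounds*. Each round consists of two *sweeps*, and each sweep traverses $Y_0,\dots,Y_r$ in turn.

No lookup takes a step in the first sweep. In the second, each pending lookup takes exactly one step. If its next access is to cell $b$, it takes that step when the traversal of $Y_{\rho(b)}$ completes its first pass, that is, at the midpoint.

**Lemma 3.** *If $x$ is hidden, no lookup of $x$ returns, however many rounds are run.*

*Proof.* Suppose one does. It returns *true*, since $x$ is present throughout its interval. Let $e_1,\dots,e_s$ be the steps of all lookups, on all keys, up to that point. We reproduce these steps in an execution that never inserts $x$.

Insert $a_1,\dots,a_{d-1}$, none of which equals $x$ by (H2), and invoke the same lookups by the same processes. The *excursion* of an alternative $(H',Y')$ adds the last entry of $H'$, traverses $Y'$, and removes that entry. It never inserts $x$, and it writes exactly $\mathrm{sig}(H',Y')$.

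By (H1), $\bigcup_i\mathrm{sig}(H,Y_i)=T^*$. So by (H2) there are $r+1$ excursions that together write exactly $T^*$. For $j=1,\dots,s$, with $b$ the cell accessed by $e_j$, do the following.

1. Run these $r+1$ excursions.
2. Run the excursion of an alternative for $(H,Y_{\rho(b)})$ that has the same midpoint value in cell $b$. One exists by (H3). At its midpoint, let the lookup that performed $e_j$ take a step.

We show by induction on $j$ that this step is $e_j$, with the same response and the same effect. By the induction hypothesis, the lookup applies the same primitive to $b$. No update is pending, so the memory is canonical in both executions, and $b$ has the same value in both. It remains to compare the state of the lookup's link to $b$, if it ever acquired one.

- If $b\in T^*$, the link is broken in both executions. Since the lookup's previous step, the real execution has run a full sweep, and the new one has run item 1.
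- If $b\notin T^*$, no update has written $b$ in either execution since the lookups were invoked. By induction, the same earlier lookup steps wrote $b$ in both. So the link has the same state.

Hence the lookup of $x$ returns *true* in an execution where $x$ is never inserted. This contradicts linearizability. ∎

We now show that a random plan hides a constant fraction of the targets, unless the updates themselves are expensive. Hubs and routes are uniformly random unless stated otherwise.

### 4.3 Missed Cells

Let $A$ be a multiset with $|A|\le d-2h$. Complete it to a multiset $S$ of size $d$ by adding independent uniform keys, which we call *free*. In the next two definitions, each swap replaces a different free key of $S$ by a new independent uniform key.

- $\psi(A,b)$ is the probability that $b$ is in the footprint of at least one of $2h$ successive swaps.
- $\varphi(A,b)$ is the probability that $b\in\tau(S,v)$ for a designated free key $v$, while $b$ is in the footprint of none of $h$ successive swaps of other free keys.

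By symmetry, it does not matter which free keys are used.

**Lemma 4.** $\varphi(A,b)\le\psi(A,b)/h$.

*Proof.* Consider the experiment that defines $\psi$. For $j\in[h]$, let $\mathcal E_j$ be the event that $b$ is in the footprint of the addition in swap $j$, but in none of the footprints of swaps $j+1,\dots,j+h$.

After swap $j$, the multiset again consists of $A$ and independent uniform keys. Thus $\Pr[\mathcal E_j]=\varphi(A,b)$. These $h$ events are disjoint, and each implies the event that defines $\psi$. ∎

The next lemma is a form of the space bound for membership filters of Carter et al. [7].

**Lemma 5.** *Let $Q$ map keys to subsets of $[m]$. For independent uniform keys $x,v_1,\dots,v_h$,*
$$\Pr\Big[Q(x)\subseteq\bigcup_{i}Q(v_i)\Big]\ge2^{-m/h}.$$

*Proof.* Let $F=\bigcup_iQ(v_i)$, and for $F_0\subseteq[m]$ let $p(F_0)=\Pr[Q(x)\subseteq F_0]$. Then $\Pr[F=F_0]\le p(F_0)^h$, so $\mathbb E[p(F)^{-h}]\le2^m$. By Jensen's inequality, $(\mathbb E\,p(F))^{-h}\le 2^m$. ∎

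Set $\delta=2^{-\kappa-1}$ and $\lambda=\ln(2\kappa/\delta)$.

**Lemma 6.** *Fix a level $\ell$, and let $0<\eta\le\delta/(4\kappa\lambda)$.*

*(a) $\mathbb E|M(H,Y)|\le\kappa$.*

*(b) With probability at least $\delta$ over $(H,Y)$, every $b\in M(H,Y)$ satisfies $\Pr_{Y'}[b\in T(H,Y')]\ge\eta$, where $Y'$ is a new uniform route of level $\ell$.*

*Proof.* Write $M=M(H,Y)$. A cell of $M$ lies in $\tau(H,x)$ and in none of the footprints of the first $h$ swaps. So $\Pr[b\in M]\le\varphi(\emptyset,b)\le1/h$, which gives (a).

For (b), condition on $Z=(a_{\ell+1},\dots,a_{d-1})$. For each key $v$, define
$$Q(v)=\{b:\psi(Z+v,b)<\eta\}.$$
Given $H$, the midpoint of $Y'$ consists of $Z+x$ and $\ell$ independent uniform keys. The second pass of $Y'$ therefore has $b$ in its footprint with probability $\psi(Z+x,b)$. So it suffices to show that $M\cap Q(x)=\emptyset$ with probability at least $\delta$.

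Let $F=\bigcup_{i\le h}Q(a_i)$. By Lemma 5, $Q(x)\subseteq F$ with probability at least $2\delta$. We finish by proving $\Pr[M\cap F\ne\emptyset]\le\delta$.

Fix $b$ and let $X=\{v:b\in Q(v)\}$. If $X$ has density at most $2\lambda/h$ in $\mathcal U$, let $X'=X$. Otherwise let $X'\subseteq X$ have density between $\lambda/h$ and $2\lambda/h$.

Since $\ell\ge3h$, the first $h$ swaps leave $a_1,\dots,a_h$ in place. For $i\le h$ and $v\in X'$, Lemma 4 gives
$$\Pr[b\in M\mid a_i=v]\le\varphi(Z+v,b)\le\eta/h.$$
Hence
$$\Pr[b\in M\text{ and }a_i\in X'\text{ for some }i\le h]\le h\cdot\frac{2\lambda}{h}\cdot\frac\eta h=\frac{2\lambda\eta}{h}.$$

If $X'\neq X$, we must also consider the event that none of $a_1,\dots,a_h$ lies in $X'$. It has probability at most $e^{-\lambda}$. For any values of these keys, the conditional probability that $b\in M$ is at most $\varphi(Z+a_1+\dots+a_h,b)\le1/h$. Lemma 4 applies here because this multiset has size $d-\ell-1+h\le d-2h$.

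In both cases, $\Pr[b\in M\cap F]\le(2\lambda\eta+e^{-\lambda})/h$. The sum over all cells is at most $\kappa(2\lambda\eta+e^{-\lambda})\le\delta$. ∎

### 4.4 Revealing Cells

Let $t=\min\{c,m\}$. Call the seed *light* if $\mathbb E|\tau(H,x)|\le t$. In Sections 4.4 and 4.5 we assume that the seed is light. Put $\varepsilon=21q\kappa/C$.

We use an experiment that reaches one multiset in $q$ different ways. Draw, independently and uniformly, a tuple $W\in\mathcal U^h$ and, for each $i\in[q]$, tuples
$$G^i\in\mathcal U^h,\qquad O^i\in\mathcal U^g,\qquad z^i\in\mathcal U^{2h}.$$

*Walk $i$* starts from $O^i+W$. It replaces $O^i_g,O^i_{g-1},\dots,O^i_1$, in this order, by the keys of $G^i$ followed by the keys of the other tuples $G^{i'}$ in a fixed order. At this point every walk has reached the same multiset
$$S^*=W+G^1+\dots+G^q .$$
Finally, walk $i$ replaces the keys now in positions $1,\dots,2h$ by those of $z^i$.

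For $j\in[h]$, the state of walk $i$ after $j$ swaps is the hub
$$H_{ij}=(O^i_1,\dots,O^i_{g-j},\,W,\,G^i_1,\dots,G^i_j),$$
and the rest of the walk is a route $Y_{ij}$ of level $g-j$. The pair $(H_{ij},Y_{ij})$ is uniformly distributed, its last hub entry is $G^i_j$, and its midpoint is $S^*$. Write $V_{ij}=V(H_{ij},Y_{ij})$.

**Lemma 7.** *Let $R\subseteq[m]$ depend arbitrarily on this experiment and on independent coins. Let $N$ be the number of pairs $(i,j)$ with $V_{ij}\cap R\neq\emptyset$. Then*
$$\mathbb EN\le3\beta\,\mathbb E|R|+\varepsilon h .$$

*Proof.* We encode $G^1,\dots,G^q$ for a decoder who knows all the other random choices. The message has three parts.

1. For each walk $i$ and cell $b$, write the number $\nu_{ib}$ of moves, among the first $2h$ moves of the walk, whose footprint contains $b$. Use a prefix code with at most $2\log(\nu_{ib}+1)+1$ bits. Add one bit that says whether the footprint of any later move contains $b$.
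2. Write $R$ as an $m$-bit vector, followed by $\mathsf{can}(S^*)[b]$ for each $b\in R$.
3. For each $i$, and for $j=1,\dots,h$, write one bit that says whether $V_{ij}\cap R$ is empty. If it is, write $G^i_j$. Otherwise write a cell $b\in V_{ij}\cap R$ and an index in $[n]$, defined next.

When the decoder reaches $(i,j)$, it knows the first $d-1$ entries of $H_{ij}$ and the first $2j-1$ moves of walk $i$. It subtracts the contributions of these moves from the counts in part 1. This yields the union of the footprints of all remaining moves, which is $\mathrm{sig}(H_{ij},Y_{ij})$.

Given $b$, the decoder finds the lexicographically first pair $(H',Y')$ of level $g-j$ with these $d-1$ entries, this signature, and midpoint value $\mathsf{can}(S^*)[b]$ in cell $b$. Such a pair exists, because $(H_{ij},Y_{ij})$ is one. It is not an alternative, because $b$ is revealing. So $G^i_j$ occurs among its $d+L\le n$ entries, and the index says where.

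We now bound the expected length. Every move adds or removes one entry of a uniform $d$-tuple, so its expected footprint size is at most $t$. Hence $\mathbb E\sum_b\nu_{ib}\le2ht\le mt$. By concavity, part 1 has expected length at most $qm(2\log(t+1)+2)$.

Part 2 has length at most $m+\beta|R|\log u$. In part 3, an explicit key costs at most $\log u+3$ bits. Any other key costs at most $2\log m+3\le\frac23\log u+3$ bits. Since $g\le m$, $q\ge4$ and $t\ge2$, the expected total is at most
$$\Big(g-\tfrac13\mathbb EN+\beta\,\mathbb E|R|\Big)\log u+7qm\log t .$$

The code is prefix-free, so its expected length is at least the entropy $g\log u$. The lemma follows from $\log t\le(\log u)/C$ and $m\le\kappa h$. ∎

From now on, the level $\ell$ is uniformly random as well.

**Lemma 8.** *For every $k\ge1$, $\Pr[\,|V(H,Y)|>k\,]\le3\beta\kappa/k+\varepsilon$.*

*Proof.* Put each cell in $R$ independently with probability $1/k$. Then $\mathbb E|R|\le\kappa h/k$, and
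$$\mathbb EN\ge qh\,(1-1/e)\Pr[\,|V(H,Y)|>k\,].$$
Apply Lemma 7, noting that $q(1-1/e)\ge1$. ∎

Say that $(\ell,H)$ is *exposed* if some cell $b$ has $\Pr_Y[b\in V(H,Y)]>1-\eta$. Set
$$\zeta=\delta/8,\qquad\theta=\Big(\frac{\zeta}{6\beta\kappa}\Big)^q .$$

**Lemma 9.** *If $q\eta+\varepsilon<\theta$, then $(\ell,H)$ is exposed with probability at most $\zeta$.*

*Proof.* Suppose the probability exceeds $\zeta$. For each exposed $(\ell,H)$, fix one cell that witnesses this, and call it the *chosen* cell.

In the experiment, call $(i,j)$ exposed if $(g-j,H_{ij})$ is. Let $B_i$ be the set of chosen cells of the exposed pairs in walk $i$. Let $D$ count the exposed pairs $(i,j)$ whose chosen cell is not in $V_{ij}$. Since $Y_{ij}$ is independent of $H_{ij}$, we have $\mathbb ED\le q\eta h$.

First apply Lemma 7 with $R=B_1$. Here $N+D$ is at least the number of exposed pairs in walk 1, so
$$\zeta h-q\eta h\le3\beta\,\mathbb E|B_1|+\varepsilon h .$$
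As $q\eta+\varepsilon\le\zeta/2$, we get $\mathbb E|B_1|\ge\zeta h/(6\beta)$.

Next take $R=B_1\cap\dots\cap B_q$. The set $B_i$ depends only on $W$, $O^i$ and $G^i$. Given $W$, the sets $B_i$ are therefore independent and identically distributed. By Jensen's inequality,
$$\mathbb E|R|=\sum_b\mathbb E_W\big[\Pr[b\in B_1\mid W]^q\big]\ge m\Big(\frac{\mathbb E|B_1|}{m}\Big)^q\ge\theta h .$$

Each cell of $R$ is the chosen cell of some pair in every walk, so $N\ge q|R|-D$. Lemma 7 now gives $(q-3\beta)\,\mathbb E|R|\le(q\eta+\varepsilon)h$. Since $q-3\beta=1$, this contradicts $q\eta+\varepsilon<\theta$. ∎

### 4.5 Combining Routes That Share Most of Their Keys

For $0<p<1$, a *$p$-perturbation* of a tuple replaces each entry, independently with probability $p$, by a new uniform key. For $f:\mathcal U^L\to[0,\infty)$, let $\mathcal N_pf(Y)$ be the expectation of $f$ over a $p$-perturbation of $Y$.

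We use the reverse hypercontractive inequality of Mossel, Oleszkiewicz and Sen [15, Corollary 1.11], with exponents $0$ and $p$. It states that, for uniform $Y$ and positive $f$,
$$\exp\big(\mathbb E\ln\mathcal N_pf(Y)\big)\ge\big(\mathbb Ef(Y)^p\big)^{1/p}. \tag{2}$$
By continuity, (2) also holds for nonnegative $f$ that is not identically zero.

**Lemma 10.** *Let $r\ge2$, and let $A_1,\dots,A_r\subseteq\mathcal U^L$ each have density at least $\mu>0$. Let $Y_1,\dots,Y_r$ be independent $(1/r)$-perturbations of one uniform tuple $\bar Y$. Then $\Pr[Y_i\in A_i\text{ for all }i]\ge\mu^{r^2}$.*

*Proof.* The probability equals $\mathbb E\prod_i\mathcal N_{1/r}\mathbf 1_{A_i}(\bar Y)$. By Jensen's inequality, this is at least $\prod_i\exp(\mathbb E\ln\mathcal N_{1/r}\mathbf 1_{A_i}(\bar Y))$. By (2), each factor is at least $\mu^r$. ∎

We fix the remaining constants in the following order.

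1. Choose $\eta>0$ with $\eta\le\delta/(4\kappa\lambda)$ and $q\eta<\theta/2$.
2. Choose an integer $k$ with $3\beta\kappa/k\le\eta\delta/32$, and let $r=2k$.
3. Let $\gamma=(\delta/2)\,(\eta/2)^{r^2}\,(r+1)^{-k(r+1)}$.
4. Take $C>k$ large enough that $\varepsilon\le\min\{\theta/2,\ \eta\delta/32\}$. We may increase $C$ further in Section 4.6.

A *random plan* is drawn as follows. Choose a uniform level $\ell$, a uniform hub $H$, and independent uniform routes $Y_0$ and $\bar Y$ of level $\ell$. Let $Y_1,\dots,Y_r$ be independent $(1/r)$-perturbations of $\bar Y$. Choose $\rho$ uniformly. This distribution does not depend on the seed.

**Lemma 11.** *For a light seed, each target of a random plan is hidden with probability at least $\gamma$.*

*Proof.* By symmetry, it suffices to consider $x=a_d$. Consider the following conditions on $(\ell,H,Y_0)$, in which $Y$ is a new uniform route.

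1. Every $b\in M(H,Y_0)$ has $\Pr_Y[b\in T(H,Y)]\ge\eta$.
2. $|M(H,Y_0)|\le k$.
3. $|V(H,Y_0)|\le k$.
4. Every cell $b$ has $\Pr_Y[b\notin V(H,Y)]\ge\eta$.
5. $\Pr_Y[\,|V(H,Y)|>k\,]\le\eta/2$.

Condition 1 has probability at least $\delta$, by Lemma 6(b). Each of the others fails with probability at most $\delta/8$. For condition 2, use Lemma 6(a) and Markov's inequality. For condition 4, use Lemma 9. Lemma 8 gives $\Pr[|V(H,Y)|>k]\le\eta\delta/16$, which handles condition 3 directly and condition 5 by Markov's inequality. So all five conditions hold with probability at least $\delta/2$. Fix such an outcome.

For $i\in[k]$, define two sets of routes. Both require $|V(H,Y)|\le k$. In addition:

- $A_i$ requires the $i$-th cell of $M(H,Y_0)$, if there is one, to lie in $T(H,Y)$;
- $A_{k+i}$ requires the $i$-th cell of $V(H,Y_0)$, if there is one, to lie outside $V(H,Y)$.

Each set has density at least $\eta/2$, by conditions 1, 4 and 5. By Lemma 10, with probability at least $(\eta/2)^{r^2}$ we have $Y_i\in A_i$ for all $i\in[r]$. Suppose that this happens.

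Every cell missed by $Y_0$ is written by another route, so (H1) holds. Every route has at most $k<m$ revealing cells. It therefore has a cell that is not revealing, and hence an alternative, so (H2) holds.

Finally, every cell is non-revealing for at least one of the $r+1$ routes, and all but at most $k(r+1)$ cells are non-revealing for all of them. So $\rho$ satisfies (H3) with probability at least $(r+1)^{-k(r+1)}$. ∎

### 4.6 Amortized Step Complexity

*Proof of Theorem 1.* The *draws* of a random plan are the entries of $H$, $Y_0$ and $\bar Y$, together with the new keys drawn by the perturbations. Call the plan *valid* if the perturbations draw at most $2L$ keys in total and all draws are distinct. By (1), a valid plan uses at most $n$ keys.

Given the level, the number of keys drawn by the perturbations is binomial with mean $L\ge5h$. By a Chernoff bound and a union bound over collisions, the plan is invalid with probability at most
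$$e^{-h}+n^2/u\le e^{-h}+1/m\le\gamma/2 .$$

**The batch and the scheduler.** Let $K$ be a uniform set of $n$ keys. The batch has $\lfloor c/3\rfloor$ operations of each of the three types on each key of $K$. Its size is at most $cn\le c\kappa h$.

The distribution of a random plan conditioned on validity is invariant under permutations of $\mathcal U$. The scheduler can therefore realize it by assigning distinct random keys of $K$ to the draws. It then follows the schedule of Section 4.2, invoking all $\lfloor c/3\rfloor$ lookups of every target.

A traversal inserts each key at most twice and deletes it at most twice. Each round has $2(r+1)$ traversals. For large $C$, the batch thus has enough updates for
$$\Big\lfloor\frac{\lfloor c/3\rfloor-1}{4(r+1)}\Big\rfloor\ge\frac{c}{50k}$$
rounds. Afterwards the remaining operations are scheduled arbitrarily.

**The cost of a round.** We claim that, for every seed, each round takes at least $\gamma hc/8$ steps in expectation.

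Suppose the seed is light. By Lemma 11, each target is hidden with probability at least $\gamma/2$ conditioned on validity. By Lemma 3, every lookup of a hidden target takes a step in every round. This gives at least $(\gamma h/2)\lfloor c/3\rfloor\ge\gamma hc/8$ expected steps.

Suppose the seed is not light. Footprints have size at most $m$, so $t=c$ and $\mathbb E|\tau(H,x)|>c$. Hubs with a repeated key contribute at most $m\cdot n^2/u\le1$ to this expectation. Hence a uniform hub with distinct keys has $\mathbb E|\tau(H,x)|\ge c-1$. In a valid plan, the footprint of each of the first $h$ additions of $Y_0$ has this same distribution. A traversal performs and undoes each of these additions, so it takes at least $h(c-1)$ expected steps. This proves the claim.

**Conclusion.** For every seed, the expected number of steps per operation, over $K$ and the scheduler's coins, is at least
$$\frac{c}{50k}\cdot\frac{\gamma hc}{8}\cdot\frac1{c\kappa h}=\frac{\gamma}{400k\kappa}\,c .$$
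This is at least $c/C$ for large $C$. The same bound holds for a random seed. By averaging, it holds for some fixed choice of $K$ and of the scheduler's coins. ∎

## 5 Constant Time Without History Independence

The following construction uses the familiar idea of letting a key own its cell permanently (see, e.g., [8]).

*Proof of Proposition 2.* Use linear probing with a uniformly random hash function in an array of $2n$ cells. A cell is either empty or holds a key and a presence bit. Once a key is written in a cell, it stays there. An operation on $x$ scans from the hash location of $x$ using LL, and skips cells that hold other keys.

- **At an empty cell,** a lookup or deletion reports that $x$ is absent. An insertion tries to write $(x,1)$ by SC. If this fails, the cell now has an owner, and the insertion examines it again.
- **At a cell holding $x$,** a lookup returns the bit. An update that would not change the bit reports this and returns. Any other update tries once to flip the bit by SC, and reports that it changed the set exactly if the SC succeeds.
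- **If all $2n$ cells hold other keys,** the operation is passed to a second dictionary with $O(n)$ cells, such as an array protected by a lock.

A key claims only the first unowned cell of its probe sequence, so it owns at most one cell. An operation with a successful SC is linearized at that SC. An update whose flip fails is linearized just after the first successful SC on the cell following its LL. That SC flipped the bit in the same direction, so the update has no effect. Other operations that finish in the array are linearized at their last LL.

Operations on $x$ reach the second dictionary only if the array is permanently full and $x$ never owned a cell. All operations on $x$ that finish in the array then report it absent, and are linearized before the array became full. So the dictionary is linearizable.

If the batch has at most $n$ distinct keys, the second dictionary is never used. Under any schedule, the owned cells are among those that linear probing would occupy after inserting all keys of the batch. An operation takes $O(1)$ steps per cell, and stops no later than the first empty cell of that table. At load at most $1/2$, the expected distance to that cell is $O(1)$ [12]. ∎

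## 6 Related Work

**History-independent data structures.** The notion is due to Micciancio [14] and to Naor and Teague [16]. Hartline et al. [10] related its strong form to canonical representations. Blelloch and Golovin [6] gave a strongly history-independent hash table with constant expected time. Li, Liang, Yu and Zhou [13] proved a time lower bound for sequential history-independent dictionaries whose space is close to the information-theoretic minimum. Theorem 1 allows any constant-factor slack in space, and comes from concurrency instead.

**History independence for concurrent data structures.** The closest results are the impossibility theorems for wait-free reads in [2, 3]. Lemma 3 builds on their indistinguishability argument, including the idea in [3] of overwriting a cell so that a link fails in both executions. Their theorems need only two processes, while ours needs an implementation that works for any number. Our argument handles arbitrary encodings, cells that no update in the batch writes, and keys chosen independently of the seed. It also delays $\Omega(nc)$ lookups at once with $O(n)$ updates per round.

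Bencivenga, Habashi and Woelfel [5] implement LL/SC from compare-and-swap and fetch-and-add, and apply this to the table of [3]. The resulting table is history independent only in fully quiescent configurations, so Theorem 1 does not apply to it.

**Concurrent hash tables and lower bounds.** Attiya, Oshman and Schiller [4] give a lock-free linear-probing table with wait-free lookups and little metadata. It uses tombstones and is not history independent. Fich, Hendler and Shavit [9] and Aghazadeh and Woelfel [1] prove lower bounds for implementations from conditional primitives such as compare-and-swap. Theorem 1 allows all read-modify-write primitives, because SQHI itself prevents lookups from leaving a mark in memory.

**Techniques.** Lemma 5 is the counting argument behind the filter lower bound of [7]. The random choice of $R$ in Lemma 8 is a form of cell sampling [17]. Inequality (2) is from [15], where it is also applied to several correlated copies of one random string.

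## References

[1] Z. Aghazadeh and P. Woelfel. On the time and space complexity of ABA prevention and detection. In *PODC*, 2015.

[2] H. Attiya, M. A. Bender, M. Farach-Colton, R. Oshman, and N. Schiller. History-independent concurrent objects. In *PODC*, 2024.

[3] H. Attiya, M. A. Bender, M. Farach-Colton, R. Oshman, and N. Schiller. History-independent concurrent hash tables. In *STOC*, 2025. arXiv:2503.21016.

[4] H. Attiya, R. Oshman, and N. Schiller. Space-efficient lock-free linear-probing hash table. arXiv:2606.17315, 2026.

[5] D. Bencivenga, H. Habashi, and P. Woelfel. Efficient randomized LL/SC that preserves history independence. arXiv:2608.12946, 2026.

[6] G. E. Blelloch and D. Golovin. Strongly history-independent hashing with applications. In *FOCS*, 2007.

[7] L. Carter, R. Floyd, J. Gill, G. Markowsky, and M. Wegman. Exact and approximate membership testers. In *STOC*, 1978.

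[8] C. Click. A lock-free wait-free hash table. Stanford EE380 lecture, 2007.

[9] F. E. Fich, D. Hendler, and N. Shavit. On the inherent weakness of conditional primitives. *Distributed Computing*, 18(4), 2006.

[10] J. D. Hartline, E. S. Hong, A. E. Mohr, W. R. Pentney, and E. C. Rocke. Characterizing history independent data structures. *Algorithmica*, 42(1), 2005.

[11] M. P. Herlihy and J. M. Wing. Linearizability: a correctness condition for concurrent objects. *ACM TOPLAS*, 12(3), 1990.

[12] D. E. Knuth. Notes on "open" addressing. Manuscript, 1963.

[13] T. Li, J. Liang, H. Yu, and R. Zhou. Tight cell-probe lower bounds for dynamic succinct dictionaries. In *FOCS*, 2023.

[14] D. Micciancio. Oblivious data structures: applications to cryptography. In *STOC*, 1997.

[15] E. Mossel, K. Oleszkiewicz, and A. Sen. On reverse hypercontractivity. *Geometric and Functional Analysis*, 23(3), 2013. arXiv:1108.1210.

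[16] M. Naor and V. Teague. Anti-persistence: history independent data structures. In *STOC*, 2001.

[17] R. Panigrahy, K. Talwar, and U. Wieder. Lower bounds on near neighbor search via metric expansion. In *FOCS*, 2010.
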